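\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\opt}[1]{#1^{\mathrm{opt}}}
\newcommand{\avg}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A two-thirds law for joint dimensioning and admission control of Markovian many-server systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When load and admission policy are chosen together, it can be optimal to attract more work than the servers can handle. We study when this happens in the $M/M/s$ queue with a service fee $a$, a rejection penalty $d$ and linear waiting costs. For every $s$ and every waiting cost, underload is optimal if $a/(a+d)\le 2/\pi$, and overload is optimal if $a/(a+d)\ge 2/3+2.36/s$. The constants $2/\pi$ and $2/3$ and the order $1/s$ are sharp, and in the Quality-and-Efficiency-Driven (QED) limit we find the boundary in closed form. The overload criterion extends to convex waiting costs and exponential abandonments. In that generality we also show that it is never optimal to staff above the offered load, rounded up, if a server costs at least two thirds of a lost customer per mean service time.
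\end{abstract}

\section{Introduction}

Square-root staffing matches the load $\lambda$ of a service system to its number of servers $s$ through the relation $\lambda=s-\gamma\sqrt{s}$. Keeping the hedge $\gamma$ fixed as $s$ grows leads to the Quality-and-Efficiency-Driven (QED) regime of Halfin and Whitt \cite{HW}, and Borst et al.\ \cite{BMR} showed how to derive the hedge from the costs of capacity and delay. In the $M/M/s$ queue, stability forces the hedge to be positive. Once customers can be turned away this is no longer so, and the \emph{sign} of the hedge becomes an economic decision.

For a given load, optimal admission control is well understood. Threshold policies go back to Naor \cite{Naor}, and the optimal threshold in the QED regime was characterized by Ko\c{c}a\u{g}a and Ward \cite{KW} and by Sanders et al.\ \cite{SBJL17}. In their study of optimality gaps, Sanders et al.\ \cite{SBJL16} went on to optimize hedge and threshold jointly. Their system earns a fee $a$ per served customer, pays a penalty $d$ per rejected customer, and pays $b$ per waiting customer per unit time. They solved the QED limit of this problem numerically and noted that the optimal hedge can be negative.

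Table~1 of \cite{SBJL16} has a feature that is not discussed there. The waiting cost varies by a factor $25$ over its nine columns, yet in every column the hedge changes sign as the ratio
\[
r=\frac{a}{a+d}
\]
goes from $0.6$ to $0.7$. This leads to our question: \emph{can one tell from $r$ alone whether a system should be overloaded, without knowing its size or its waiting costs?}

The closest other work concerns the staffing version of the problem, in which $\lambda$ is given and $s$ is chosen. Koole and Pot \cite{KP} showed that the profit under optimal admission control need not be concave in $s$, so a marginal analysis at $s=\lambda$ alone does not locate the optimum. Ko\c{c}a\u{g}a et al.\ \cite{KAW} allowed the arrival rate to be random. They proved that a square-root rule is asymptotically optimal when the uncertainty is of square-root order, and they computed exact optima by exhaustive search. For systems without admission control, Bassamboo et al.\ \cite{BRZ} showed that a newsvendor quantile of the arrival rate is accurate when uncertainty dominates. We are not aware of an earlier criterion for the sign of the jointly optimal hedge, in finite systems or in the limit.

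In the present paper we show that $r$ decides the matter outside a narrow window. Our main result (Theorem~\ref{thm:main}) bounds the marginal costs of the optimally controlled finite system. For the model of \cite{SBJL16} it gives, for all $s\ge1$ and $b>0$,
\begin{equation}\label{eq:headline}
r\le\frac{2}{\pi}\ \Longrightarrow\ \opt{\lambda}<s,
\qquad
r\ge\frac23+\frac{1}{3(\pi-3)s}\ \Longrightarrow\ \opt{\lambda}>s .
\end{equation}
The second implication, which is informative for $s\ge8$, also holds for convex waiting costs and exponential abandonments. Its staffing version holds at exactly $2/3$, and gives quantile bounds for random arrival rates (Corollary~\ref{cor:staffing}). In \S\ref{sec:qed} we compute the boundary in the QED limit, and show that the constants and the order $1/s$ cannot be improved.

The two constants have different origins. The number $2/\pi\approx0.637$ comes from the classical Gaussian limit of Erlang's loss formula. The number $2/3$ comes from the centroid of a triangle. The window between them is narrow because $\pi$ is close to $3$.

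\section{Model description}

\subsection{Admission control, abandonments and costs}

Customers arrive at $s$ servers as a Poisson process of rate $\lambda$, and service times are exponential with unit mean. A customer who finds an idle server is admitted. One who finds all servers busy and $k\ge0$ others waiting is admitted with probability $p(k)$. Each waiting customer abandons at rate $\theta\ge0$. We allow every policy $p$ for which a stationary distribution exists.

A served customer yields $a>0$, and a customer who is lost through rejection or abandonment costs $d>0$. While $k$ customers wait, costs accrue at rate $(a+d)h(k)$. Throughout, $h$ is nondecreasing and unbounded, with $h(0)=0$. A surcharge on abandonments amounts to a linear term in $h$. The model of \cite{SBJL16} has $\theta=0$ and $h(k)=k/r_2$, where $r_2=(a+d)/b$.

If $L$ is the rate at which customers are lost and $Q$ is the stationary queue length, the revenue rate equals $(a+d)(r\lambda-L-\mathbb{E}h(Q))$. We therefore put
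\[
C(s,\lambda)=\inf_p\,\{L+\mathbb{E}h(Q)\},\qquad C(0,\lambda)=\lambda,
\]
and consider two dimensioning problems with $r\in(0,1)$. The \emph{load problem} is
\begin{equation}\label{eq:load}
\max_{\lambda>0}\,\{r\lambda-C(s,\lambda)\}.
\end{equation}
In the \emph{staffing problem}, a server costs $r$ per unit time and a lost customer costs one. The arrival rate $\Lambda>0$ may be random, with finite mean, and is observed after $s$ is chosen but before $p$ is chosen. This gives
\begin{equation}\label{eq:staffing}
\min_{s\in\mathbb{N}_0}\,\{rs+\mathbb{E}\,C(s,\Lambda)\},
\end{equation}
which for linear $h$ and $\theta>0$ is the co-sourcing problem of \cite{KAW}.

\subsection{Optimal thresholds and marginal costs}

The reciprocal of the Erlang B formula is \cite{Jag}
\[
M=\lambda\int_0^\infty(1+t)^s\e{-\lambda t}\dd t ,
\]
which is defined for all real $s>0$. We write
\[
I=-\lambda\,\partial_\lambda\log M=s-\lambda+\frac{\lambda}{M}>0,
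\qquad
J=\lambda\,\partial_s\log M .
\]
For integer $s$, $I$ is the mean number of idle servers in the loss system. For $k\ge1$, let
\[
\rho_k=\frac{\lambda}{s+k\theta},\qquad
w_k=\prod_{i=1}^k\rho_i,\qquad
y_k=\sum_{i=1}^k w_i,\qquad
\sigma_k=\sum_{i=1}^k\rho_i ,
\]
and set $y_0=0$.

With $P_k=p(0)\cdots p(k-1)$, the states $0,\dots,s$ have total stationary weight $M$, and state $s+k$ has weight $P_kw_k$. Since $L$ equals $\lambda-s$ plus the mean number of idle servers, the cost $x=L+\mathbb{E}h(Q)$ of a policy, when finite, solves
\begin{equation}\label{eq:policy}
xM+\sum_{k\ge1}\bigl(x+s-\lambda-h(k)\bigr)P_kw_k=\lambda .
\end{equation}
The threshold policy with $\tau\in\mathbb{N}_0$ waiting places has $P_k=\mathbf{1}[k\le\tau]$, and we denote its cost by $C_\tau$. For noninteger $s$ we use \eqref{eq:policy} to define the cost of a policy, and hence $C_\tau$ and $C$. The next lemma is a finite-system form of the threshold equations in \cite{KW,SBJL17}.

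\begin{lemma}\label{lem:root}
The cost $C=C(s,\lambda)$ is the unique solution of
\[
\Psi(x):=xM+\sum_{k\ge1}\bigl(x+s-\lambda-h(k)\bigr)^+w_k=\lambda .
\]
With $V=C+s-\lambda$, we have $C>0$ and $0<V\le I$. Moreover, $C_\tau=C$ if and only if $h(\tau)\le V\le h(\tau+1)$.
\end{lemma}

\begin{proof}
The function $\Psi$ is continuous and strictly increasing, with $\Psi(\lambda-s)=\lambda-MI<\lambda\le\Psi(\lambda/M)$. If $\lambda<s$, then also $\Psi(0)<(s-\lambda)\sum_{k\ge1}(\lambda/s)^k=\lambda$. So the root exists and obeys the stated bounds. The left side of \eqref{eq:policy} is at most $\Psi(x)$, so no policy costs less than the root. A threshold attains the root exactly when it keeps all positive terms and no negative ones.
\end{proof}

Locally, $C$ is thus the minimum of finitely many smooth functions $C_\tau$. It is locally Lipschitz, and each of its one-sided partial derivatives is the derivative of $C_\tau$ for some optimal $\tau$. From now on $\tau$ is an arbitrary optimal threshold, and $\partial C$ stands for $\partial C_\tau$. Define
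\begin{gather*}
g_k=V-h(k),\qquad F=y_\tau,\qquad Z=M+F,\\
G=\sum_{k=1}^\tau g_kw_k,\qquad q=\frac{CM}{\lambda}=1-\frac{G}{\lambda}\in(0,1].
\end{gather*}
Note that $V=g_0\ge\dots\ge g_\tau\ge0\ge g_{\tau+1}$. We write $\avg{z_k}=G^{-1}\sum_{k=1}^\tau z_kg_kw_k$. These averages will be multiplied by $1-q$, so statements about them can be disregarded when $G=0$.

Differentiating \eqref{eq:policy}, and using $\lambda\partial_\lambda w_k=kw_k$ and $\lambda\partial_sw_k=-\sigma_kw_k$, we obtain
\begin{align}
Z\,\partial_\lambda C&=F+q(1+I)-(1-q)\avg{k-1},\label{eq:dlambda}\\
-Z\,\partial_sC&=F+qJ-(1-q)\avg{\sigma_k}.\label{eq:ds}
\end{align}

\section{Dimensioning of finite systems}

\subsection{Bounds for the marginal costs}

The lower bounds involve the constant
\begin{equation}\label{eq:ell}
\ell=\begin{cases}
2/\pi, & \theta=0\text{ and $h$ concave (for instance linear)},\\
1/2, & \theta=0\text{ and $h$ not concave},\\
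1-2/\pi, & \theta>0.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $s,\lambda>0$ and $\theta\ge0$.
\begin{enumerate}
\item[(i)] If $h$ is convex and $\lambda\le s$, then
\[
-\partial_sC<\frac23,\qquad \partial_\lambda C<\frac23+\frac{1}{3(\pi-3)s}.
\]
\item[(ii)] If $\lambda\ge s$, then $\partial_\lambda C>\ell$. If $\lambda\ge s+3$, then also $-\partial_sC>\ell$.
\end{enumerate}
\end{theorem}

\paragraph{Proof}
In \eqref{eq:dlambda} and \eqref{eq:ds}, the quantities $I$ and $J$ involve only the loss system. We show in Appendix~\ref{app} that
\begin{align}
&J<\tfrac23M-\tfrac13,\quad I\le\tfrac2\pi(M-1) &&\text{if }\lambda\le s,\label{eq:Bunder}\\
&1+I>\tfrac2\pi M &&\text{if }\lambda\ge s,\label{eq:Bover}\\
&J>\tfrac2\pi M &&\text{if }\lambda\ge s+3,\label{eq:Bover3}\\
&J\le M,\quad I\le sM/\lambda &&\text{for all }s,\lambda>0.\label{eq:Ball}
\end{align}

For the averages we adapt a classical fact of convex geometry: the centroid of a nonnegative concave function on an interval lies in the middle third. The numbers $T_k=y_k(F-y_k)$ satisfy $T_0=T_\tau=0$ and $T_k-T_{k-1}=w_k(F-y_k-y_{k-1})$. Summation by parts gives
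\begin{equation}\label{eq:abel}
\sum_{k=1}^\tau g_kw_k(F-y_k-y_{k-1})=\sum_{k=1}^{\tau-1}(g_k-g_{k+1})(F-y_k)\,y_k .
\end{equation}
We first apply this in underload.

\begin{lemma}\label{lem:under}
Let $h$ be convex and $\lambda\le s$, and put $N=M+(F-1)/2$. Then
\[
\avg{\sigma_k}\ge\frac F3,\qquad \avg{k-1}\ge\frac{F-2}{3},\qquad qN\le M .
\]
\end{lemma}

\begin{proof}
All $\rho_k\le1$, so $w_k$ is nonincreasing and $y_k\le\sigma_k\le k$. In particular, $F-y_k\le(\tau-k)w_k$. Concavity of $g$ gives $(\tau-k)(g_k-g_{k+1})\le g_k-g_\tau\le g_k$. The right side of \eqref{eq:abel} is therefore at most $\sum_{k=1}^\tau g_kw_ky_k$. Hence $\avg{2y_k+y_{k-1}}\ge F$, which yields the first two claims.

The third claim is clear if $F\le1$. Otherwise $\tau\ge1$, and $g_k\ge V(1-k/\tau)$ by concavity. Chebyshev's sum inequality, together with $F\le\tau$ and $V\ge C$, gives
\[
G\ge V\,\frac{\tau-1}{2\tau}\,F\ge C\,\frac{F-1}{2}.
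\]
Thus $\lambda=CM+G\ge CN$, which is the claim.
\end{proof}

Substituting Lemma~\ref{lem:under} and \eqref{eq:Bunder} into \eqref{eq:ds}, we find
\[
-Z\,\partial_sC\le\tfrac23F+q\bigl(J+\tfrac13F\bigr)<\tfrac23F+\tfrac23qN\le\tfrac23Z .
\]
This is the first bound in (i). In the same way, \eqref{eq:dlambda} gives
\begin{align*}
Z\,\partial_\lambda C
&\le\frac23(F+1)+\frac MN\Bigl(I+\frac{F+1}{3}\Bigr)\\
&=\frac23(Z+1)-\frac{2M(M-1)-3MI}{3N}.
\end{align*}
By \eqref{eq:Bunder} the last numerator is at least $(\pi-3)MI$, and $MI=s+(s-\lambda)(M-1)\ge s$. Since $0<N<Z$, it follows that
\[
\partial_\lambda C-\frac23<\frac13\Bigl(\frac2Z-\frac{(\pi-3)s}{Z^2}\Bigr)\le\frac{1}{3(\pi-3)s},
\]
where the last step maximizes over $Z$. This proves (i), and we turn to overload.

\begin{lemma}\label{lem:over}
Let $\lambda\ge s$, and let $(\mu,\nu)$ equal $(\frac13,\frac12)$, $(\frac12,1)$ and $(\frac2\pi,1)$ in the three cases of \eqref{eq:ell}, respectively. Then
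\[
\max\{1,\rho_1\}\,\avg{k-1}\le\mu F,\qquad G\le\nu VF .
\]
\end{lemma}

\begin{proof}
The bound $G\le VF$ always holds. Suppose first that $\theta=0$. Then $w_k=\rho_1^k$ is nondecreasing, and $y_{k-1}\ge\rho_1(k-1)$. The right side of \eqref{eq:abel} is nonnegative, so $2\avg{y_{k-1}}\le F$. This settles the second case.

If in addition $h$ is concave, then $g$ is convex, so that $(\tau-k)(g_k-g_{k+1})\ge g_{k+1}-g_{\tau+1}\ge g_{k+1}$. Also $F-y_k\ge(\tau-k)w_{k+1}$. The right side of \eqref{eq:abel} is now at least $\sum_{k=1}^\tau g_kw_ky_{k-1}$, whence
\begin{equation}\label{eq:centroid}
\avg{y_k+2y_{k-1}}\le F .
\end{equation}
Moreover $g_k\le V(1-k/(\tau+1))$ for $k\le\tau$, and Chebyshev's sum inequality gives $G\le VF/2$. This settles the first case.

Finally, let $\theta>0$. Because $g_k$ is nonincreasing, $\avg{k-1}\le F^{-1}\sum_{k=1}^\tau(k-1)w_k$. The claim then follows from Lemma~\ref{lem:aband} in Appendix~\ref{app}.
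\end{proof}

Put $\delta=\lambda-s\ge0$ and $\kappa=\min\{2/\pi,\mu/\nu\}\ge1/2$, so that $\ell=\min\{1-\mu,\kappa\}$. By Lemma~\ref{lem:over}, $\lambda=CM+G\le CM+\nu(C-\delta)F$. Multiplication by $M/\lambda$ gives
\begin{equation}\label{eq:qlower}
q(M+\nu F)\ge M+\delta\,\frac{\nu FM}{\lambda}.
\end{equation}
Combining \eqref{eq:dlambda}, \eqref{eq:Bover}, Lemma~\ref{lem:over} and \eqref{eq:qlower}, we get
\[
Z\,\partial_\lambda C>(1-\mu)F+q\bigl(\tfrac2\pi M+\mu F\bigr)\ge(1-\mu)F+\kappa M\ge\ell Z .
\]
For the other derivative, $\sigma_k\le\rho_1k$ implies that $\avg{\sigma_k}\le\lambda/s+\mu F$. By Lemma~\ref{lem:over}, the bound $V\le I$ and \eqref{eq:Ball},
\[
(1-q)\frac\lambda s=\frac Gs\le\frac{\nu FI}{s}\le\frac{\nu FM}{\lambda}.
\]
For $\delta\ge3$, we conclude from \eqref{eq:ds}, \eqref{eq:Bover3} and \eqref{eq:qlower} that
\[
-Z\,\partial_sC>(1-\mu)F+\kappa M+(\kappa\delta-1)\frac{\nu FM}{\lambda}\ge\ell Z .
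\]
This proves (ii). \hfill$\Box$

\subsection{Dimensioning the load}

Theorem~\ref{thm:main} holds on entire half-lines, so it locates global optimizers without any concavity of the objective function. The following corollary contains \eqref{eq:headline}.

\begin{corollary}\label{cor:load}
For every $s\ge1$, problem \eqref{eq:load} has a solution. If $r\le\ell$, every solution satisfies $\opt\lambda<s$. If $h$ is convex and $r\ge2/3+1/(3(\pi-3)s)$, every solution satisfies $\opt\lambda>s$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:root}, $(\lambda-s)^+<C\le\lambda/M$. The objective function therefore tends to $0$ as $\lambda\downarrow0$, is positive for small $\lambda$, and tends to $-\infty$ as $\lambda\to\infty$. So a maximizer exists. It also maximizes the smooth function $r\lambda-C_\tau$, where $\tau$ is optimal at $\opt\lambda$. Hence $\partial_\lambda C=r$ at $\opt\lambda$, and Theorem~\ref{thm:main} applies.
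\end{proof}

\subsection{Staffing under a known or uncertain arrival rate}

If queueing effects are ignored, $C(s,\lambda)$ becomes $(\lambda-s)^+$, and \eqref{eq:staffing} is a newsvendor problem solved by the $(1-r)$-quantile of $\Lambda$. The next result limits how far the true optimum can move from this quantile.

\begin{corollary}\label{cor:staffing}
Let $h$ be convex. For every distribution of $\Lambda$ with finite mean, every solution of \eqref{eq:staffing} satisfies
\[
\mathbb{P}[\Lambda\le\opt s-1]<3(1-r),\qquad
\mathbb{P}[\Lambda\ge\opt s+4]<r/\ell .
\]
In particular, if $\Lambda=\lambda$ is known, then $r\ge2/3$ implies $\opt s\le\lceil\lambda\rceil$, and $r\le\ell$ implies $\opt s>\lambda-4$. The bounds involving $\ell$ do not need convexity.
\end{corollary}

\begin{proof}
Let $D_n(\lambda)=C(n-1,\lambda)-C(n,\lambda)$ for $n\ge1$. Since $\lambda-s<C\le\lambda$, the cost is continuous at $s=0$, and $D_n$ is the integral of $-\partial_sC$ over $(n-1,n)$. By \eqref{eq:ds} and \eqref{eq:Ball}, $D_n\le1$.

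We also have $D_n\ge0$, which is clear for $n=1$. For $n\ge2$, fix a threshold $\tau$, and let $K$ be the queue length if all servers are busy and $K=-1$ otherwise. The ratios of successive probabilities of $K$ are $1/(M-1),\rho_1,\dots,\rho_\tau$. These decrease in $s$, so $K$ decreases stochastically. Hence $C_\tau$, the mean of the nondecreasing function $\lambda\mathbf{1}[K=\tau]+\theta K^++h(K^+)$, is nonincreasing in $s$.

Theorem~\ref{thm:main} gives $D_n(\lambda)<2/3$ for $\lambda\le n-1$, and $D_{n+1}(\lambda)>\ell$ for $\lambda\ge n+4$. Take $n=\opt s$. Each claim is trivial if its probability is zero. Otherwise optimality gives, respectively,
\begin{align*}
r&\le\mathbb{E}D_n(\Lambda)<1-\tfrac13\mathbb{P}[\Lambda\le n-1],\\
r&\ge\mathbb{E}D_{n+1}(\Lambda)>\ell\,\mathbb{P}[\Lambda\ge n+4].\qedhere
\end{align*}
\end{proof}

\section{Asymptotic dimensioning and sharpness}\label{sec:qed}

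\subsection{The critical ratio in the QED regime}

Fix $\theta\ge0$ and a convex, nondecreasing, unbounded function $\hat h:[0,\infty)\to[0,\infty)$ with $\hat h(0)=0$. In the load problem we set $h(k)=\sqrt s\,\hat h(k/\sqrt s)$ and $\lambda=s-\gamma\sqrt s$, and let $s\to\infty$. In the staffing problem we take $\Lambda=\lambda$, set $h(k)=\sqrt\lambda\,\hat h(k/\sqrt\lambda)$ and $s=\lambda+\gamma\sqrt\lambda$, and let $\lambda\to\infty$. Linear costs are unchanged by these scalings.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\hat C(\gamma)$ be the root $x$ of
\begin{equation}\label{eq:limit}
x\,\frac{\Phi(\gamma)}{\phi(\gamma)}+\int_0^\infty\bigl(x+\gamma-\hat h(y)\bigr)^+\e{-\gamma y-\theta y^2/2}\dd y=1 .
\end{equation}
As in Lemma~\ref{lem:root}, both $\hat C$ and $\hat V=\hat C+\gamma$ are positive. Let $\eta=\eta(\gamma)$ be the unique solution of $\hat h(\eta)=\hat V$. By the implicit function theorem, $\hat C$ is continuously differentiable. We define the \emph{critical ratio} as
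\begin{equation}\label{eq:rstar}
r^*=-\hat C'(0)=\frac{F_0+v-G_1}{m+F_0},
\end{equation}
where $m=\sqrt{\pi/2}$, $v=\hat C(0)$, and
\[
F_0=\int_0^{\eta(0)}\e{-\theta y^2/2}\dd y,\qquad
G_1=\int_0^{\eta(0)}y\,\bigl(v-\hat h(y)\bigr)\e{-\theta y^2/2}\dd y .
\]

\begin{theorem}\label{thm:qed}
The function $\hat C$ is convex. In both problems the optimal hedges stay bounded, and their limit points minimize $r\gamma+\hat C(\gamma)$. These limit points are strictly negative if $r>r^*$, and strictly positive if $r<r^*$.
\end{theorem}

\begin{proof}
For convexity we average two controlled paths, a standard device in stochastic control. Let
\[
\beta_\gamma(x)=-\gamma+x^--\theta x^+,\quad
\omega(x)=\exp\int_0^x\beta_\gamma(y)\dd y,\quad
c(x)=x^-+\hat h(x^+).
\]
Equation \eqref{eq:limit} states that $\int_{-\infty}^\eta(\hat V-c)\,\omega=0$. So $\hat V(\gamma)$ is the stationary mean of $c(X)$, where $X$ is the diffusion with drift $\beta_\gamma$ and infinitesimal variance $2$, reflected downward at $\eta(\gamma)$.

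Put $u(x)=\omega(x)^{-1}\int_x^\eta(\hat V-c)\,\omega$ for $x\le\eta$, and $u(x)=0$ for $x>\eta$. Because $c(\eta)=\hat V$, the function $u$ is continuously differentiable, and
\begin{equation}\label{eq:hjb}
u'+\beta_\gamma u\le c-\hat V\quad\text{on }\mathbb{R}.
\end{equation}
On $(-\infty,\eta]$, the functions $\omega u$ and $\omega(1-u)$ have derivatives $(c-\hat V)\omega$ and $(\hat C-\theta x^+-\hat h(x^+))\omega$. Each derivative changes sign at most once, from positive to negative. Both functions vanish at $-\infty$ and are nonnegative at $\eta$. Hence $0\le u\le1$.

Now let $\gamma=(\gamma_1+\gamma_2)/2$. Let $X_1$ and $X_2$ be the reflected diffusions for $\gamma_1$ and $\gamma_2$, each started in its stationary law and both driven by the same Brownian motion. Apart from downward reflection terms, $X=(X_1+X_2)/2$ has drift $\beta_\gamma(X)+(1-\theta)\Delta$, where
\[
\Delta=\tfrac12(X_1^-+X_2^-)-X^-=\tfrac12(X_1^++X_2^+)-X^+\ge0 .
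\]
Since $\hat h$ is convex and nondecreasing, $c(X)+\Delta\le\frac12(c(X_1)+c(X_2))$. Apply It\^o's formula to a primitive $U$ of $u$. By \eqref{eq:hjb} and $0\le u\le1$,
\begin{align*}
\mathbb{E}\bigl[U(X(T))-U(X(0))\bigr]
&\le\mathbb{E}\int_0^T\bigl(c(X)+\Delta-\hat V(\gamma)\bigr)\dd t\\
&\le T\Bigl(\frac{\hat V(\gamma_1)+\hat V(\gamma_2)}{2}-\hat V(\gamma)\Bigr).
\end{align*}
The left side is bounded in $T$, as $U$ is Lipschitz and $\mathbb{E}|X(T)|$ is bounded. Letting $T\to\infty$ shows that the continuous function $\hat V$ is midpoint convex. Thus $\hat V$ and $\hat C$ are convex.

Next, let $s\to\infty$ with $(s-\lambda)/\sqrt s\to\gamma$. Then $M/\sqrt s\to\Phi(\gamma)/\phi(\gamma)$, see \cite{Jag}. Also $w_k=\exp(-\gamma y-\theta y^2/2)+o(1)$, uniformly for bounded $y=k/\sqrt s$. So $\Psi(x\sqrt s)/\lambda$ converges to the left side of \eqref{eq:limit}, which is strictly increasing in $x$. It follows that $C/\sqrt s\to\hat C(\gamma)$, locally uniformly in $\gamma$.

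The load problem amounts to minimizing $r\gamma+C/\sqrt s$. The staffing problem amounts to minimizing $r\gamma+C/\sqrt\lambda$ on a grid of vanishing mesh. Both objective functions are at least $\min\{r,1-r\}|\gamma|$, because $C\ge(\lambda-s)^+$. The optimal hedges are therefore bounded, and their limit points minimize $r\gamma+\hat C(\gamma)$. This convex function has derivative $r-r^*$ at zero.
\end{proof}

\subsection{The boundary for linear waiting costs}

In the model of \cite{SBJL16}, the critical ratio has a closed form.

\begin{corollary}\label{cor:linear}
Let $\theta=0$ and $\hat h(y)=y/r_2$. Then $r\gamma+\hat C(\gamma)$ has a unique minimizer $\opt\gamma$. It has the same sign as $r^*-r$, where
\begin{equation}\label{eq:closed}
r^*=\frac23-\frac{4(\pi-3)}{3\pi\,\xi(\xi+1)},\qquad \xi=\sqrt{1+\frac{4r_2}{\pi}} .
\end{equation}
As $r_2$ increases from $0$ to $\infty$, $r^*$ increases from $2/\pi$ to $2/3$.
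\end{corollary}

\begin{proof}
The left side of \eqref{eq:limit} is now analytic where $x+\gamma>0$, so $\hat C$ is analytic. It is not affine, since $0<\hat C\le\phi/\Phi$. Being convex, it is therefore strictly convex.

At $\gamma=0$ we have $v=\eta/r_2$, $F_0=\eta$ and $G_1=v\eta^2/6$, while \eqref{eq:limit} reads $v(m+\eta/2)=1$. Thus $m+\eta=m\xi$, and \eqref{eq:rstar} becomes
\[
r^*=\frac{1+m\eta+\eta^2/3}{(m+\eta)(m+\eta/2)}=\frac23-\frac{\pi/3-1}{(m+\eta)(m+\eta/2)} .
\]
The last denominator equals $\pi\xi(\xi+1)/4$.
\end{proof}

Table~\ref{tab} evaluates \eqref{eq:closed}. Over the range $1/5\le r_2\le5$ considered in \cite[Table~1]{SBJL16}, the sign change moves by less than $0.02$.

\begin{table}[ht]
\centering
\caption{The critical ratio for linear waiting costs and no abandonments.}
\label{tab}
\begin{tabular}{c|ccccccc}
\toprule
$(a+d)/b$ & $\to0$ & $1/5$ & $1/2$ & $1$ & $2$ & $5$ & $\to\infty$\\
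\midrule
$r^*$ & 0.637 & 0.641 & 0.646 & 0.651 & 0.656 & 0.661 & 0.667\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sharpness of the bounds}

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] In Theorem~\ref{thm:main}, and in the conditions on $r$ in Corollaries~\ref{cor:load} and~\ref{cor:staffing}, the constant $2/3$ cannot be lowered and none of the three values of $\ell$ can be raised.
\item[(ii)] There is a constant $c_0>0$ with the following property. For $\theta=0$ and every $s\ge1$ there is a linear waiting cost for which $\opt\lambda<s$ whenever $r\le2/3+c_0/s$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:qed}, it suffices to find critical ratios arbitrarily close to each constant. Corollary~\ref{cor:linear} does this for $2/3$ and $2/\pi$.

For $\theta=0$ and $\hat h(y)=(y-n)^+$, equation \eqref{eq:limit} gives $v(m+n+v/2)=1$. As $n\to\infty$ we get $v\sim1/n$, $F_0\sim n$ and $G_1\sim n/2$, so $r^*\to1/2$.

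For $\theta>0$ and $\hat h(y)=y/r_2$, let $r_2\to\infty$. Then $F_0\to m/\sqrt\theta$, $v(m+F_0)\to1$ and $G_1/v\to1/\theta$. Hence
\[
r^*\to\frac{1+\frac2\pi(\sqrt\theta-1)}{1+\sqrt\theta},
\]
which tends to $1-2/\pi$ as $\theta\downarrow0$.

(ii) Take $h(k)=\varepsilon^2k/(2s)$ with $\varepsilon=1/80$. At $\lambda=s$ we have $\Psi(\varepsilon)\ge\sum_{k\ge0}(\varepsilon-h(k))^+\ge s$, so $C(s,s)\le\varepsilon$. Suppose that $r\le3/4$ and that $\lambda=s+\delta$ is optimal, with $\delta\ge0$. Comparison with $\lambda=s$ gives $V+\delta/4\le C-r\delta\le\varepsilon$. It follows that
\[
\delta\le C\le4\varepsilon,\qquad \tau\le2s/\varepsilon,\qquad F\le\tau\e{\delta\tau/s}\le160\,\e{8}s .
\]
Since $\lambda\ge s$, we also have $M\le s+1$ and $MI\le s$. So \eqref{eq:Bover} gives $M^2<\frac\pi2(M+s)\le5s$, and therefore $qM=CM^2/\lambda\le1/4$.

By \eqref{eq:centroid}, $\avg{k-1}\le(F-1)/3$. Substituting this and \eqref{eq:qlower} into \eqref{eq:dlambda}, with $\partial_\lambda C=r$, we obtain
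\[
Zr\ge\tfrac23F+\tfrac13+\tfrac13qF\ge\tfrac23Z+\tfrac13-\tfrac23qM\ge\tfrac23Z+\tfrac16 .
\]
As $Z\le(2+160\,\e{8})s$, any $c_0<1/(12+960\,\e{8})$ has the stated property.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BRZ} A.~Bassamboo, R.~S.~Randhawa, and A.~Zeevi. Capacity sizing under parameter uncertainty: safety staffing principles revisited. \emph{Management Science}, 56:1668--1686, 2010.

\bibitem{BMR} S.~Borst, A.~Mandelbaum, and M.~I.~Reiman. Dimensioning large call centers. \emph{Operations Research}, 52:17--34, 2004.

\bibitem{Boyd} A.~V.~Boyd. Inequalities for Mills' ratio. \emph{Reports of Statistical Application Research, Union of Japanese Scientists and Engineers}, 6:44--46, 1959.

\bibitem{HW} S.~Halfin and W.~Whitt. Heavy-traffic limits for queues with many exponential servers. \emph{Operations Research}, 29:567--588, 1981.

\bibitem{Jag} D.~L.~Jagerman. Some properties of the Erlang loss function. \emph{Bell System Technical Journal}, 53:525--551, 1974.

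\bibitem{KPB} S.~Karlin, F.~Proschan, and R.~E.~Barlow. Moment inequalities of P\'olya frequency functions. \emph{Pacific Journal of Mathematics}, 11:1023--1033, 1961.

\bibitem{KAW} Y.~L.~Ko\c{c}a\u{g}a, M.~Armony, and A.~R.~Ward. Staffing call centers with uncertain arrival rates and co-sourcing. \emph{Production and Operations Management}, 24:1101--1117, 2015.

\bibitem{KW} Y.~L.~Ko\c{c}a\u{g}a and A.~R.~Ward. Admission control for a multi-server queue with abandonment. \emph{Queueing Systems}, 65:275--323, 2010.

\bibitem{KP} G.~Koole and A.~Pot. A note on profit maximization and monotonicity for inbound call centers. \emph{Operations Research}, 59:1304--1308, 2011.

\bibitem{Naor} P.~Naor. The regulation of queue size by levying tolls. \emph{Econometrica}, 37:15--24, 1969.

\bibitem{SBJL16} J.~Sanders, S.~C.~Borst, A.~J.~E.~M.~Janssen, and J.~S.~H.~van Leeuwaarden. Optimality gaps in asymptotic dimensioning of many-server systems. arXiv:1511.01798, 2015.

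\bibitem{SBJL17} J.~Sanders, S.~C.~Borst, A.~J.~E.~M.~Janssen, and J.~S.~H.~van Leeuwaarden. Optimal admission control for many-server systems with QED-driven revenues. \emph{Stochastic Systems}, 7:315--341, 2017.

\bibitem{Temme} N.~M.~Temme. The asymptotic expansion of the incomplete gamma functions. \emph{SIAM Journal on Mathematical Analysis}, 10:757--766, 1979.

\end{thebibliography}

\appendix

\section{Inequalities for the Erlang weights}\label{app}

All integrals in this appendix are over $(0,\infty)$. We start with a standard single-crossing comparison.

\begin{lemma}\label{lem:cross}
Let $f\ge0$ with $0<\int f<\infty$, and suppose that $-t^{-2}\log f(t)\in(-\infty,\infty]$ is nondecreasing. Then $\int tf(t)\dd t\le\frac2\pi(\int f)^2$.
\end{lemma}

\begin{proof}
Choose $\alpha>0$ such that $\tilde f(t)=\e{-\alpha t^2}$ has the same integral as $f$. Then $f\ge\tilde f$ to the left of some point $t_0$, and $f\le\tilde f$ to its right. Hence $\int(t-t_0)(f-\tilde f)\le0$, and $\tilde f$ satisfies the claim with equality.
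\end{proof}

\paragraph{Proof of \eqref{eq:Bunder}}
Let $\lambda\le s$ and $f(x)=\exp(sx-\lambda(\e{x}-1))$. The substitution $1+t=\e{x}$ and the identity $\int f'=-1$ give
\[
M=\lambda\int\e{x}f,\qquad M-1=s\int f,\qquad MI=\lambda s\int(\e{x}-1)f .
\]
The function $-x^{-2}\log f=(\lambda-s)/x+\lambda(\e{x}-1-x)/x^2$ is increasing. By Lemma~\ref{lem:cross},
\begin{align*}
MJ\le s\,\partial_sM&=s\int f+s^2\int xf\\
&\le(M-1)+\tfrac2\pi(M-1)^2\\
&<(M-1)+\tfrac23(M-1)^2+\tfrac13=M\bigl(\tfrac23M-\tfrac13\bigr).
\end{align*}

For the bound on $I$ we use Temme's variable \cite{Temme}, defined by $z^2/2=\e{x}-1-x$ with $z>0$. Then $z\dd z=(\e{x}-1)\dd x$, and $-z^{-2}\log f=\lambda/2-(s-\lambda)x/z^2$ is nondecreasing. Moreover $\mathrm{d}z/\mathrm{d}x\le\e{x/2}$, because $z^2-4\sinh^2(x/2)=2(\sinh x-x)\ge0$. Lemma~\ref{lem:cross} and the Cauchy--Schwarz inequality now yield
\[
MI=\lambda s\int zf\dd z\le\frac2\pi\lambda s\Bigl(\int\e{x/2}f\dd x\Bigr)^2\le\frac2\pi M(M-1).
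\]

\paragraph{Proof of \eqref{eq:Bover}--\eqref{eq:Ball}}
Now let $f(t)=(1+t)^s\e{-\lambda t}$ and $n_j=\int t^jf$. Then
\[
M=\lambda n_0,\qquad \frac{1+I}{M}=\frac{n_1}{n_0^2},\qquad \frac JM=\frac{1}{n_0^2}\int\log(1+t)f(t)\dd t .
\]
Integrating $f(t+t')\le f(t)f(t')$ over both variables gives $n_1\le n_0^2$, and hence $J\le M$. Integration by parts gives $MI=\lambda s\int tf/(1+t)\le\lambda sn_0^2=sM^2/\lambda$. This proves \eqref{eq:Ball}.

Next let $\delta=\lambda-s\ge0$. Boyd's bound \cite{Boyd} for the Mills ratio $R(x)=(1-\Phi(x))/\phi(x)$ states that
\[
R(x)\le\frac{\pi}{2x+\sqrt{(\pi-2)^2x^2+2\pi}},\qquad x\ge0 .
\]
After rearranging and squaring, it becomes
\begin{equation}\label{eq:boyd}
\frac{R(x)^2}{1-xR(x)}\le\frac\pi2-\Bigl(2-\frac\pi2\Bigr)xR(x).
\end{equation}
Since $f(t)<\e{-\delta t}$, there is an $\alpha>0$ for which $\tilde f(t)=\exp(-\delta t-\alpha^2t^2/2)$ has integral $n_0$. With $x=\delta/\alpha$, we have $n_0=R(x)/\alpha$ and $\int t\tilde f=(1-xR(x))/\alpha^2$. The function $(t-\log(1+t))/t^2$ is strictly decreasing, so $f-\tilde f$ changes sign exactly once, from negative to positive. Therefore $n_1>\int t\tilde f$, and \eqref{eq:boyd} gives
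\begin{equation}\label{eq:moment}
\frac{n_0^2}{n_1}<\frac\pi2-\Bigl(2-\frac\pi2\Bigr)\delta n_0 .
\end{equation}
This proves \eqref{eq:Bover}.

A log-concave function on $(0,\infty)$, such as $f$, satisfies $n_0n_2\le2n_1^2$, see \cite{KPB}. Together with $\log(1+t)\ge t/(1+t/2)$ and the Cauchy--Schwarz inequality, this gives
\[
\int\log(1+t)f(t)\dd t\ge\frac{n_1^2}{n_1+n_2/2}\ge\frac{n_0n_1}{n_0+n_1}.
\]
Thus $M/J\le n_0^2/n_1+n_0$. For $\delta\ge3$ we have $(2-\pi/2)\delta>1$, so \eqref{eq:moment} implies \eqref{eq:Bover3}.

\paragraph{Abandonments}
It remains to prove the estimate used in Lemma~\ref{lem:over}.

\begin{lemma}\label{lem:aband}
If $\theta>0$ and $\lambda\ge s$, then for all $n\ge0$,
\[
\max\{1,\rho_1\}\sum_{k=1}^n(k-1)w_k\le\frac2\pi y_n^2 .
\]
\end{lemma}

\begin{proof}
We first show that $A_n=\frac2\pi y_n^2-\sum_{k=1}^n(k-1)w_k$ is nonnegative. Let $f(t)=((1-\theta t)^+)^{s/\theta}\e{\lambda t}$. Expanding the exponential and evaluating the beta integrals gives $y_\infty=\lambda\int f$ and $\sum_{k\ge1}(k-1)w_k=\lambda^2\int tf$. On $(0,1/\theta)$, the function
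\[
-t^{-2}\log f(t)=\frac{s-\lambda}{t}+s\sum_{j\ge2}\frac{\theta^{j-1}t^{j-2}}{j}
\]
is increasing, so $A_\infty\ge0$ by Lemma~\ref{lem:cross}.

We have $A_n-A_{n-1}=w_ne_n$ with $e_n=\frac2\pi(y_n+y_{n-1})-(n-1)$. Here $e_1>0$, and $e_n-e_{n-1}=\frac2\pi(w_n+w_{n-1})-1$ for $n\ge2$. If this increment is negative, then $w_n$ or $w_{n-1}$ is below one, so $\rho_n<1$. The weights then decrease from index $n-1$ on, and all later increments are negative too. Hence $e_n$ changes sign at most once, from positive to negative. It follows that $A_n\ge\min\{A_0,A_\infty\}=0$. This proves the lemma when $\rho_1\le1$.

If $\rho_1>1$ and $n\ge1$, apply the inequality just proved with $s+\theta<\lambda$ in place of $s$. The weights become $w_{j+1}/\rho_1$, and the first $n-1$ of them sum to $Y=y_n/\rho_1-1$. Therefore
\[
\frac{1}{\rho_1}\sum_{k=1}^n(k-1)w_k\le\frac2\pi Y^2+Y\le\frac2\pi(Y+1)^2=\frac2\pi\,\frac{y_n^2}{\rho_1^2}.\qedhere
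\]
\end{proof}

\end{document}
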